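# Unbounded Quantum Advantage in Random Access Codes for Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $f$-random access code compresses $n$ bits into $m$ bits ($f$-RAC) or qubits ($f$-QRAC), so that a Boolean function $f$ can later be evaluated on any $k$ of the original bits. For $k=1$, classical and quantum codes reach the same asymptotic bias at every rate $m/n$. We ask whether the quantum advantage stays bounded as $k$ grows, and show that for worst-case inputs it does not. For any two rates $R,R'\in(0,1)$ we give explicit total functions with $f$-QRACs of rate $R$ and bias independent of $k$, while every $f$-RAC of rate $R'$ has bias at most $2^{-k^{1/6}}$. We also give a partial function whose quantum bias tends to $1$ at rate $\widetilde O(1/\sqrt k)$, while its classical bias tends to $0$ at every fixed rate below $1$. Both results hold for large $k$ and all $n\ge k^4\log k$. The rate $1/\sqrt k$ is optimal up to logarithmic factors: when $n$ exceeds a constant multiple of $k^2$, any quantum or entanglement-assisted code of constant bias can be replaced by a classical code that is $O(\sqrt k)$ times longer.

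## 1 Introduction

A qubit cannot carry more than one bit of classical information, but it lets the receiver choose which information to read. Quantum random access codes (QRACs) are the simplest test of what this choice is worth. Alice compresses $n$ bits into $m$ qubits, and Bob tries to recover one bit of his choosing. For long strings the choice is worth nothing: at every fixed rate $m/n$, classical random access codes (RACs) are asymptotically as good as quantum ones [2, 18].

Doriguello and Montanaro [10] let Bob ask instead for the value of a Boolean function $f$ on $k$ bits of his choosing. They found that the quantum advantage is still limited when $f$ has bounded degree. Their comparison degrades exponentially with the degree, which suggests the following question.

*Is there a function that remains accessible after strong quantum compression, but becomes inaccessible after even slight classical compression?*

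We show that there is. Keeping $1\%$ of the length in qubits can preserve a constant bias, while keeping $99\%$ of it in bits leaves an exponentially small one.

### 1.1 Related Work

Let $H$ be the binary entropy function. For single bits, the following is known.

**Theorem 1** ([2, 18]). *A QRAC with success probability $p>1/2$ needs $m\ge(1-H(p))n$. There is a RAC with success probability $p$ and $m\le(1-H(p))n+O(\log n)$.*

Recent work compares the two models at finite length and with logarithmic storage [12, 13]. Ben-Aroya, Regev and de Wolf [7] bounded the bias for the Parity function. Their bound was extended to every $f$ in terms of its noise stability $\operatorname{Stab}_q[f]$.

**Theorem 2** ([10]). *Let $k=o(n)$ and $c>2\ln2$. Every $f$-QRAC has bias $O_c\big(2^{\deg f}\operatorname{Stab}_q[f]\big)$, where $q=\sqrt{cm/n}$.*

The same paper gives classical codes of bias about $\operatorname{Stab}_q[f]$ with $q=\Theta(\sqrt{m/n})$. That calculation averages over Alice's input, and for general $f$ it must be read as an average-case statement. For example, $\operatorname{Stab}_q[\mathrm{AND}_k]\ge(1-2^{1-k})^2$, whereas fixing $k-1$ bits turns an $\mathrm{AND}_k$-RAC into an ordinary RAC, whose bias is $O(\sqrt{m/n})$. We follow the worst-case definitions of [10].

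Large separations are known in one-way communication. Boolean Hidden Matching needs $O(\log n)$ qubits but $\Theta(\sqrt n)$ bits [11]. Bun, Doriguello, Kallaugher and Voronova [9] showed that its generalization to a fixed predicate of sign degree $d\ge2$ needs $\Theta(n^{1-1/d})$ bits and polynomially fewer qubits. In these problems the classical rate still tends to zero.

Linear classical lower bounds together with sublinear quantum protocols are known for exact computation [8], sampling [16] and search problems [3]. They are also known for the exclusion game with exponentially small error [14, 20]. That game is the closest precursor of our protocols, and our encoding is the truncated product state used for it by Liu *et al.* [14].

### 1.2 Our Results

Let $f$ be a $\{-1,1\}$-valued function on $\{0,1\}^k$ (a *total* function) or on a subset of it (a *partial* function). Let $\mathcal S_n^k$ be the set of sequences of $k$ distinct elements of $[n]$.

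**Definition 3** ([10]). In an $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC, Alice encodes $x\in\{0,1\}^n$ into $m$ bits. Bob receives them together with some $S\in\mathcal S_n^k$ and outputs a sign. We require
$$f(x_S)\,\mathbb E[\text{output}]\ge\varepsilon$$
for all $x$ and $S$ such that $f(x_S)$ is defined. The number $\varepsilon$ is the *bias*. In an $f$-QRAC the message consists of $m$ qubits. Either code may use shared randomness (SR). An $f$-EARAC is an $f$-RAC with SR and shared finite-dimensional entanglement.

Our main result concerns total functions.

**Theorem 4.** *For every $\gamma\in(0,1)$ there is an explicit sequence of total functions $f:\{0,1\}^k\to\{-1,1\}$, with $k\to\infty$, that has the following property. For every $R\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(R,\gamma)>0$ such that, for all large $k$ in the sequence and all $n\ge k^4\log k$:*

*(a) there is an $n\overset{\varepsilon_0}{\mapsto}m$ $f$-QRAC without SR and with $m\le Rn$;*

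*(b) every $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC with SR and $m\le(1-\gamma)n$ has $\varepsilon\le2^{-k^{1/6}}$.*

The constant we obtain is small, $\varepsilon_0=\exp(-\widetilde O(1/(R\gamma)))$. A simpler function has quantum bias $\widetilde\Omega(R\gamma)$ and classical bias at most $k^{-1/3}$; see the remark at the end of Section 4.

Some dependence on $R$ is unavoidable. Any nonconstant total function restricts to a single bit or its negation, so for $k\le n/2$ Theorem 1 forces $\varepsilon=O(\sqrt{m/n})$. A promise removes this obstacle.

**Theorem 5.** *For all large $k$ there is an explicit partial function $g$ on $k$ bits such that, for all $n\ge k^4\log k$:*

*(a) there is a $g$-QRAC without SR that has bias at least $1-1/k$ and $m=O(n\log^7k/\sqrt k)$;*

*(b) for each fixed $\gamma>0$, every $g$-RAC with SR and $m\le(1-\gamma)n$ has bias $O_\gamma(1/\log k)$.*

For $n=\lceil k^4\log k\rceil$, this is a bounded-error one-way promise problem that can be solved with $\widetilde O(n^{7/8})$ qubits but needs $(1-o(1))n$ bits. Classically, Alice can do essentially no better than to send her whole input. We know of no earlier bounded-error Boolean problem that combines this property with a sublinear quantum protocol.

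The quantum rate in Theorem 5 cannot be lowered to $o(1/\sqrt k)$, by the next result.

**Theorem 6.** *For every $\varepsilon>0$ there is $C$ such that the following holds for $n\ge Ck^2$ and $m\ge1$. If a total or partial function $f$ on $k$ bits has an $n\overset{\varepsilon}{\mapsto}m$ $f$-QRAC with SR or $f$-EARAC, then it has an $f$-RAC with SR of bias $0.9$ and length at most $Cm\sqrt k$.*

The separations come from a difference in what Bob can certify. Suppose that he wants to check that a block of bits contains exactly one $1$. If each bit is encoded in a faint pulse of light, he can combine the pulses and cancel the amplitude that a single $1$ would produce. A valid block then leaves the vacuum, so one photon proves that the block is invalid.

A classical code of rate below $1$, in contrast, is essentially no better than a channel that erases a constant fraction of the bits (Theorem 12). After erasures many valid blocks look empty, and a truly empty block can hide among them.

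For a total function, Bob must detect even a single invalid block with constant probability. We therefore replace "exactly one $1$" by "a path in a graph". Quantum detection is then governed by electrical resistance, and classical detection by percolation. Diamond graphs have constant resistance and percolate with overwhelming probability. A decision list on top of this test makes the classical bias exponentially small.

Section 3 gives the protocols, and Section 4 bounds the bias of classical codes.

## 2 Preliminaries

Logarithms are in base $2$. We write $\operatorname{TV}$ for total variation distance, $\operatorname{KL}$ for classical or quantum relative entropy, and $\operatorname{dist}$ for Euclidean distance. Relative entropy dominates the Petz–Rényi divergence of order $1/2$, so
$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le\operatorname{KL}(\rho\|\sigma).\tag{1}$$
We also use the following consequence of Markov's inequality for polynomials.

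**Fact 7** (Ehlich–Zeller, Rivlin–Cheney; see [19]). *Let $p$ be a real polynomial whose values at $0,1,\dots,W$ lie in an interval of length $\ell$. If $|p(1)-p(0)|\ge c>0$, then $\deg p\ge\sqrt{cW/(c+\ell)}$.*

Fix an integer $D\ge1$. The *diamond graph* $\Gamma_0$ consists of $D$ parallel arcs from a source $s$ to a sink $t$. The graph $\Gamma_h$ consists of two parallel branches from $s$ to $t$, each made of two copies of $\Gamma_{h-1}$ in series.

Thus $\Gamma_h$ has $N=D4^h$ arcs. Its vertices lie on levels $0,\dots,2^h$, and every arc goes up one level. The number $P_h$ of directed $s$–$t$ paths satisfies $P_0=D$ and $P_h=2P_{h-1}^2$. Hence $P_h=\Lambda/2$, where
$$\Lambda=(2D)^{2^h}.$$

A *block* is a string $y\in\{0,1\}^N$ indexed by the arcs. It is *valid* if it is the indicator of a directed $s$–$t$ path. For $y\in\mathbb R^N$, define the excess at a vertex $v$ by
$$e_y(v)=\operatorname{outflow}_y(v)-\operatorname{inflow}_y(v)-\mathbf 1_{v=s}+\mathbf 1_{v=t}.$$
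Let $V$ be the affine space on which all excesses vanish. Since $\Gamma_h$ is acyclic, a block is valid exactly when it lies in $V$.

**Lemma 8.** *For every $h$, every invalid block $y$ has $\operatorname{dist}(y,V)^2\ge1/(2D)$.*

*Proof.* Give $s$ and $t$ generation $0$, the midpoints of the two branches generation $1$, the midpoints inside the four copies of $\Gamma_{h-1}$ generation $2$, and so on. Among the vertices with nonzero excess, choose $v$ of largest generation $j$. Excesses are integers, so $|e_y(v)|\ge1$.

If $j\ge1$, then $v$ joins two copies of $\Gamma_{h-j}$, and these contain all arcs at $v$. If $j=0$, consider the single copy $\Gamma_h$. In both cases the interior vertices of the copies have generation above $j$, and hence zero excess.

Define a potential $\varphi$ that equals $1$ at $v$, falls linearly with the level to $0$ at the other terminal of each copy, and vanishes elsewhere. A copy of $\Gamma_i$ has $D4^i$ arcs, and $\varphi$ changes by $2^{-i}$ along each. Therefore $\|\nabla\varphi\|^2\le2D$, where $(\nabla\varphi)_{u\to u'}=\varphi(u)-\varphi(u')$. For every $y'\in V$,
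$$1\le|e_y(v)|=\Big|\sum_u\varphi(u)e_y(u)\Big|=|\langle y-y',\nabla\varphi\rangle|\le\sqrt{2D}\,\|y-y'\|.\qquad\square$$

We now define the two families of functions.

**Definition 9.** (i) The input of the total function $f=f_{D,h,B,d}$ consists of $d$ *groups*. Each group contains $9d^2$ *cells*, and each cell contains $B$ blocks of $\Gamma_h$, so $k=9d^3BN$. Set $f(z)=(-1)^a$, where $a$ is the largest index of a group containing an invalid block, and $a=0$ if there is none.

(ii) Given a large $k$, let $D=\lceil\log^2k\rceil$, $B=\lfloor k/D\rfloor$ and $u=\lfloor\sqrt B/D\rfloor$. The partial function $g$ reads $B$ blocks of $\Gamma_0$ and ignores the remaining bits. Here a block is valid when it contains exactly one $1$. Set $g=1$ if all blocks are valid, and $g=-1$ if at least $u$ are invalid.

## 3 Bias Lower Bounds

### 3.1 $f$-QRAC

We describe Bob's measurement with coherent states, as in [4]. Counting photons in modes that are dark under one hypothesis is the idea behind quantum superresolution [23]. Electrical resistance plays a related role in span programs for connectivity [6].

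**Lemma 10.** *Let $\delta\in(0,1/4]$ and $\alpha^2=-2\ln(1-2\delta)\ge4\delta$. There is an encoding of $n$ bits into $\lceil H(2\delta)n\rceil$ qubits with the following property. For any disjoint blocks $y^{(1)},y^{(2)},\dots$ of $x$, Bob can sample independent Poisson variables with means $\alpha^2\operatorname{dist}(y^{(j)},V)^2$, up to a joint total variation error of $e^{-\delta n/6}$.*

*Proof.* Let $|\psi_b\rangle=\sqrt{1-\delta}\,|0\rangle+(-1)^b\sqrt\delta\,|1\rangle$. Alice sends the normalized projection of $\bigotimes_i|\psi_{x_i}\rangle$ onto the strings of Hamming weight at most $2\delta n$. This subspace has dimension at most $2^{H(2\delta)n}$. By the Chernoff bound the discarded squared norm is at most $e^{-\delta n/3}$. The message is therefore within trace distance $e^{-\delta n/6}$ of the product state, which we now analyse.

Since $\langle\psi_0|\psi_1\rangle=1-2\delta=e^{-\alpha^2/2}$, there is an isometry taking $|\psi_b\rangle$ to the coherent state of amplitude $\alpha b$. It turns a block $y$ into the $N$-mode coherent state of amplitude $\alpha y$.

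Fix $y'\in V$. Bob displaces this state to amplitude $\alpha(y-y')$. He makes an orthogonal change of modes and counts the photons in the modes orthogonal to $V-y'$. The count is Poisson with mean $\alpha^2\operatorname{dist}(y,V)^2$, independently for different blocks. $\square$

*Proof of Theorem 5(a).* Take $\delta=D\log k/u=\Theta(\log^6k/\sqrt k)$, so that $H(2\delta)=O(\log^7k/\sqrt k)$. Bob outputs $1$ exactly when all counts are zero. If $g=1$, all the means vanish. If $g=-1$, they sum to at least $2\delta u/D=2\log k$ by Lemma 8. The bias is at least $1-2k^{-2}-2e^{-\delta n/6}\ge1-1/k$. $\square$

For the total function, the decisive group may produce no photon while less important groups produce many. Bob corrects for this with a signed combination of the first few photons, in the spirit of lossy population recovery [15].

**Theorem 11.** *Let $f=f_{D,h,B,d}$, $\delta\in(0,1/4]$ and $J=\lceil3D/\delta\rceil$. For every $n\ge k$ there is an $f$-QRAC without SR, of length $\lceil H(2\delta)n\rceil$, with bias at least*
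$$\frac{e^{-8J}}{4J}-2e^{-\delta n/6}.$$
*In particular, the bound does not depend on $h$, $B$ or $d$.*

*Proof.* We analyse exact Poisson counts; Lemma 10 accounts for the second term. Let $z=x_S$ and $c=2\delta/D$. The total count of group $a$ is Poisson with some mean $\lambda_a$. By Lemma 8, $\lambda_a=0$ if all its blocks are valid, and $\lambda_a\ge c$ otherwise.

Bob lists the photons in decreasing order of group index and labels those of group $a$ by $(-1)^a$. He pads the list with infinitely many labels $+1$. Call the resulting sequence $\sigma_0,\sigma_1,\dots$.

To find its distribution, cut $[0,\infty)$ into consecutive intervals of lengths $\lambda_d,\dots,\lambda_1,\infty$. Let $s(\tau)$ take the values $(-1)^d,\dots,(-1)^1,+1$ on these intervals. Then $(\sigma_j)$ is distributed as the values of $s$ at the successive points of a unit-rate Poisson process. Hence
$$\mathbb E\sigma_j=\int_0^\infty s(\tau)\frac{\tau^j}{j!}e^{-\tau}\,d\tau,\qquad\text{and}\qquad s(\tau)=f(z)\ \text{ for }0\le\tau<c.\tag{2}$$

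Let $L_j(\tau)=\sum_i\binom ji(-\tau)^i/i!$ be the Laguerre polynomials. They are orthonormal for the weight $e^{-\tau}$ and satisfy $\tau L_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$. Put $K=\sum_ju_jL_j$ with $u_j=\max(J-j,0)$. Then
$$Z:=\int_0^\infty K^2e^{-\tau}d\tau=\frac{J(J+1)(2J+1)}6,$$
$$\int_0^\infty\tau K^2e^{-\tau}d\tau=\sum_j(j+1)(u_j-u_{j+1})^2=\frac{J(J+1)}2.$$
The probability density $K^2e^{-\tau}/Z$ thus has mean $3/(2J+1)\le c/4$. By Markov's inequality it gives mass at least $3/4$ to $[0,c)$.

Write $K(\tau)^2=\sum_ja_j\tau^j/j!$. Bob outputs a random sign with mean $\sum_ja_j\sigma_j/\|a\|_1$. By (2), his bias is
$$\frac{f(z)}{\|a\|_1}\int_0^\infty s(\tau)K(\tau)^2e^{-\tau}d\tau\ge\frac{Z}{2\|a\|_1}.$$

It remains to bound $\|a\|_1$. The polynomial $K(-\tau)$ has nonnegative coefficients, and $L_j(-\tau)\le\sum_i(j\tau)^i/(i!)^2\le e^{2\sqrt{j\tau}}$. By Cauchy–Schwarz and the inequality $4\sqrt{J\tau}\le8J+\tau/2$,
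$$\|a\|_1=\int_0^\infty K(-\tau)^2e^{-\tau}d\tau\le ZJ\int_0^\infty e^{4\sqrt{J\tau}-\tau}d\tau\le2ZJe^{8J}.\qquad\square$$

### 3.2 $f$-RAC with SR

We now prove Theorem 6, which is not needed for the separations. In this subsection input bits are written as $\pm1$, and $\chi_A(z)=\prod_{i\in A}z_i$. The proof uses the negated copies of the pattern matrix method [22], the conditioning argument of [21], and a sampling estimator of the kind used in [1].

*Proof of Theorem 6.* By fixing at most three bits of the quantum code, assume $n=4T$. Let $\rho_x$ be Bob's whole state, including his part of the shared resources.

*Step 1: symmetrization.* Take $y\in\{\pm1\}^{2T}$ and a uniformly random bijection $\pi:[2T]\times\{\pm1\}\to[n]$. Define $x$ by $x_{\pi(i,s)}=sy_i$. For $u\in\{\pm1\}^T$, let $\tau_u$ be the average of $|\pi\rangle\langle\pi|\otimes\rho_x$ over $\pi$ and over all $y$ beginning with $u$. These states have three properties.

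- Decoding the sequence $S_i=\pi(i,1)$ gives one observable that computes $f(u_1,\dots,u_k)$ from $\tau_u$ with bias $\varepsilon$.
- Permuting or negating coordinates of $u$ conjugates $\tau_u$ by a unitary that relabels $\pi$ and does not depend on $u$.
- For uniform $u$, we have $I(u_1:\mathrm{Bob}\mid u_2,\dots,u_T)\le m/T$.

For the last property, note that $I(y:\mathrm{Bob})\le m$ in both models. Given $y_2,\dots,y_T$, the other $T+1$ bits are independent, so their individual mutual informations with Bob sum to at most $m$. By symmetry these informations are equal.

Regard $\phi_u=\sqrt{\tau_u}$ as a unit vector purifying $\tau_u$, and expand $\phi_u=\sum_{A\subseteq[T]}\chi_A(u)\widehat\phi(A)$. By the second property the vectors $\widehat\phi(A)$ are orthogonal, and $w(A)=\|\widehat\phi(A)\|^2$ is a permutation-invariant probability distribution.

Let $u'$ be $u$ with its first bit flipped. Applying (1) to $\tau_u$ and $\tau_{u'}$, each against their average, gives
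$$\Pr_{A\sim w}[1\in A]=\tfrac14\mathbb E_u\|\phi_u-\phi_{u'}\|^2\le m/T.$$

*Step 2: product states.* View $A$ as an exchangeable string of $T$ bits. Let $h_t$ be the entropy of one bit given $t$ others, so that $1\ge h_0\ge h_1\ge\dots\ge0$. Put $r=\lfloor(T-1)/k\rfloor$. Some $t\in\{0,k,\dots,(r-1)k\}$ has $h_t-h_{t+k}\le1/r$.

Condition on the value $c$ of bits $k+1,\dots,k+t$ of $A$. Let $w_c$ be the conditional law of the first $k$ bits, and let $\delta_c$ be their common mean. Then $\mathbb E\delta_c\le m/T$, and
$$\mathbb E_c\operatorname{KL}\big(w_c\,\|\,\mathrm{Ber}(\delta_c)^{\otimes k}\big)=\sum_{j=0}^{k-1}(h_t-h_{t+j})\le k/r.\tag{3}$$

Set the first $k$ coordinates of $u$ to $z$, choose the next $t$ uniformly, and set the rest to $1$. Averaging removes all cross terms between different values of $c$. Bob's expected output becomes
$$\mathbb E_c\langle\theta_{c,z}|M_c|\theta_{c,z}\rangle,\qquad|\theta_{c,z}\rangle=\sum_{A\subseteq[k]}\sqrt{w_c(A)}\,\chi_A(z)|A\rangle,$$
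for Hermitian contractions $M_c$ that do not depend on $z$.

Replace $\theta_{c,z}$ by $\psi_{c,z}=\bigotimes_i\big(\sqrt{1-\delta_c}\,|0\rangle+z_i\sqrt{\delta_c}\,|1\rangle\big)$. By (1) and (3), this changes the expectation by at most $2\sqrt{k/r}$, which is at most $\varepsilon/4$ for large $C$. Next, set $M_c=0$ whenever $\delta_c>\delta_*:=4m/(\varepsilon T)$. This costs at most another $\varepsilon/4$. So
$$P(z)=\mathbb E_c\langle\psi_{c,z}|M_c|\psi_{c,z}\rangle$$
satisfies $f(z)P(z)\ge\varepsilon/2$ on the domain of $f$.

*Step 3: estimation from samples.* Let $p=7\delta_*\sqrt k$. If $p\ge1$, Alice can afford to send $x$. Otherwise, suppose that each $z_i$ is revealed independently with probability $p$, and let $\beta_i$ be the indicator of this event.

Fix $c$ with $\delta=\delta_c\le\delta_*$ and put $M=M_c$. The $i$th qubit of $\psi_{c,z}$ has density matrix $\Psi_i=\operatorname{diag}(1-\delta,\delta)+z_i\Delta$, where $\Delta$ is $\sqrt{\delta(1-\delta)}$ times the Pauli matrix $X$. From the revealed bits Bob can compute
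$$Y=\operatorname{Tr}\Big[M\bigotimes_i\big(\operatorname{diag}(1-\delta,\delta)+\beta_iz_i\Delta/p\big)\Big].$$
The variables $\beta_i/p-1$ are independent, with mean zero and variance at most $1/p$. Hence $\mathbb EY=\langle\psi_{c,z}|M|\psi_{c,z}\rangle$ and
$$\mathbb EY^2\le\sum_{I\subseteq[k]}p^{-|I|}\Big(\operatorname{Tr}\Big[M\Big(\Delta^{\otimes I}\otimes\bigotimes_{i\notin I}\Psi_i\Big)\Big]\Big)^2.$$

On each qubit choose a basis in which $\Psi_i=|0\rangle\langle0|$. In this basis the diagonal entries of $\Delta$ have modulus at most $2\delta$, and the off-diagonal entries have modulus at most $\sqrt\delta$. Expand $\Delta^{\otimes I}$ into its $4^{|I|}$ entries, indexed by partitions $I=I_{00}\sqcup I_{01}\sqcup I_{10}\sqcup I_{11}$.

Put $v=4\delta/p$, and note that $16\delta^2/p\le v^2$. Cauchy–Schwarz gives
$$\mathbb EY^2\le\sum v^{|I_{01}|+|I_{10}|+2|I_{00}|+2|I_{11}|}\,\big|M_{I_{01}\cup I_{11},\,I_{10}\cup I_{11}}\big|^2,$$
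where the sum is over all quadruples of disjoint subsets of $[k]$. Now use $v^{|I_{01}|+|I_{10}|}\le\frac12\big(v^{2|I_{01}|}+v^{2|I_{10}|}\big)$. In the first resulting sum, sum over $I_{10}$ first; in the second, sum over $I_{01}$ first. Rows and columns of $M$ have norm at most $1$, so
$$\mathbb EY^2\le(1+3v^2)^k\le\exp(48k\delta^2/p^2)\le e.$$

In the classical protocol, the parties use SR to choose $O(1/\varepsilon^2)$ independent subsets of $[n]$, each containing every index independently with probability $p$. Alice sends her bits on these subsets, and aborts if the length exceeds $40$ times its expectation. For each subset Bob samples a fresh $c$ and computes $Y$. He outputs the sign of the average.

By Chebyshev's and Markov's inequalities the error is at most $1/20$. The length is $O(pn/\varepsilon^2)=O(m\sqrt k/\varepsilon^3)$. $\square$

## 4 Bias Upper Bounds

Let $\mathcal E_\eta(z)$ be the string obtained by replacing each bit of $z$ by $*$ independently with probability $\eta$. Define the *erasure bias* of a total or partial function by
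$$\beta_\eta(f)=\max_{G:\{0,1,*\}^k\to[-1,1]}\ \min_{z\in\operatorname{dom}f}\ f(z)\,\mathbb E\,G(\mathcal E_\eta(z)).$$
It is nonincreasing in $\eta$. We first show that it controls every classical code of rate below $1$. The loss is multiplicative, which lets us prove exponentially small bounds with $n$ polynomial in $k$.

**Theorem 12.** *For every $\gamma\in(0,1)$ there are $\eta\in(0,1/2)$ and $C$ such that the following holds. If $f$ is a total or partial function on $k$ bits, $n\ge Ck^4$ and $m\le(1-\gamma)n$, then every $n\overset{\varepsilon}{\mapsto}m$ $f$-RAC with SR satisfies*
$$\varepsilon\le\max\{12\beta_\eta(f),\,2^{-n/C}\}.$$

*Proof.* Write input bits as $\pm1$. It suffices to treat even $n$, since otherwise we can fix one bit and halve $\gamma$. Define $\eta<1/2$ by $H(\eta)=\gamma/4$. We may assume $\varepsilon\ge2^{-\gamma n/4}$.

By the minimax theorem there is a distribution $\mu$ on the domain of $f$ such that every real-valued $G$ satisfies
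$$\mathbb E_{z\sim\mu}\big[f(z)\,G(\mathcal E_\eta(z))\big]\le\beta_\eta(f)\,\|G\|_\infty.\tag{4}$$

*Step 1: one decoder works on a large set.* For a string $x$ with $\sum_jx_j=0$ and a function $F:[n]^k\to[-1,1]$, put
$$a(x,F)=\mathbb E_{z\sim\mu}\,\mathbb E_{S\sim[n]^k}\Big[f(z)F(S)\prod_{i=1}^k(1+z_ix_{S_i})\Big].$$
The product is the density of a sequence whose entries are independent, with $S_i$ uniform on $\{j:x_j=z_i\}$. Thus $a(x,F)\le1$. Such a sequence has distinct entries with probability at least $1-k^2/n\ge1/2$.

Let $F$ be Bob's expected output as a function of $S$, given the message and the randomness, extended by $0$ to sequences with repetitions. For every balanced $x$, the mean of $a(x,F)$ over the randomness is at least $\varepsilon/2$.

Fix the randomness so that the mean over balanced $x$ is at least $\varepsilon/2$. Then at least an $\varepsilon/4$ fraction of the balanced strings have $a(x,F)\ge\varepsilon/4$. Taking the most common message among them gives a single function $F$ and a set $\mathcal A$ of balanced strings with
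$$a(x,F)\ge\frac\varepsilon4\ \text{ for all }x\in\mathcal A,\qquad|\mathcal A|\ge\frac{\varepsilon\,2^{n-m}}{4(n+1)}\ge2^{\gamma n/2}.\tag{5}$$

*Step 2: a concentrated distribution on $\mathcal A$.* Let $\kappa=\gamma/24$, and let $b\in\mathbb R^n$ maximize
$$Z(b)=\sum_{x\in\mathcal A}e^{-\kappa\|x-b\|^2}.$$
Draw $x$ from $\nu(x)=e^{-\kappa\|x-b\|^2}/Z(b)$ and put $\xi=x-b$. The inequality $Z(b+v/(2\kappa))\le Z(b)$ says exactly that
$$\mathbb E_\nu e^{\langle\xi,v\rangle}\le e^{\|v\|^2/(4\kappa)}\qquad\text{for all }v\in\mathbb R^n.\tag{6}$$
In particular $\mathbb E\xi=0$. It follows that $b\in[-1,1]^n$, $\sum_jb_j=0$ and $\|\xi\|^2\le4n$.

Consequently $\nu(x)\le e^{4\kappa n}/|\mathcal A|\le2^{-\gamma n/4}$. Put $\bar e=\frac1n\sum_j(1-|b_j|)$. Subadditivity and concavity of entropy give $\gamma/4\le H(\bar e/2)$, so $\bar e\ge2\eta$.

Let $\pi_*$ be the distribution on $[n]$ proportional to $1-|b_j|$. For each sign $s$, the numbers $(1+sb_j)/n$ form a distribution that dominates $\eta\pi_*$. Hence there are distributions $\pi_{1}$ and $\pi_{-1}$ with
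$$\frac{1+sb_j}{n}=\eta\,\pi_*(j)+(1-\eta)\,\pi_s(j).\tag{7}$$

*Step 3: the fluctuations are small.* For $I\subseteq[k]$ of size $\ell$, let $T_I(S)=\mathbb E_\nu\prod_{i\in I}\xi_{S_i}$. Let $\xi'$ be an independent copy of $\xi$ and put $Y=\langle\xi,\xi'\rangle/n$. Then $\mathbb E_S\,T_I(S)^2=\mathbb EY^\ell$ for uniform $S\in[n]^k$.

By (6), $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma^2=2/(\kappa n)$. For $\ell\ge1$, use $|Y|^\ell\le(\ell/(e\lambda))^\ell e^{\lambda|Y|}$ with $\lambda=\sqrt\ell/\sigma$. This gives
$$\mathbb E|Y|^\ell\le2(\ell\sigma^2/e)^{\ell/2}\le2\sigma^\ell\sqrt{\ell!}.$$
For large $C$ we have $2k\sqrt\sigma\le1/2$. Using $\binom k\ell\le k^\ell/\ell!$, we obtain
$$\sum_{I\subseteq[k]}2^{|I|}\,\mathbb E_S|T_I(S)|\le\sqrt2\sum_{\ell\ge0}(2k\sqrt\sigma)^\ell\le3.\tag{8}$$

*Step 4: an erasure decoder.* Substituting $x=b+\xi$ gives
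$$\mathbb E_\nu\prod_i(1+z_ix_{S_i})=\sum_{I\subseteq[k]}T_I(S)\prod_{i\in I}z_i\prod_{i\notin I}(1+z_ib_{S_i}).\tag{9}$$
For $w\in\{1,-1,*\}^k$, set $G_I(w)=0$ if some coordinate in $I$ is erased. Otherwise set
$$G_I(w)=(1-\eta)^{-|I|}\Big(\prod_{i\in I}w_i\Big)\,\mathbb E\big[F(S)T_I(S)\big].$$
Here the entries of $S$ are independent, with $S_i$ uniform for $i\in I$ and $S_i\sim\pi_{w_i}$ for $i\notin I$.

Let $G=\sum_IG_I$. Since $T_I$ depends only on the entries in $I$, (8) gives $\|G\|_\infty\le3$. By (7), (9) and (5),
$$\mathbb E_{z\sim\mu}\big[f(z)\,G(\mathcal E_\eta(z))\big]=\mathbb E_{x\sim\nu}\,a(x,F)\ge\varepsilon/4.$$
Now (4) yields $\varepsilon\le12\beta_\eta(f)$. $\square$

Next we show that erasures hide an empty block among many valid ones. The recursion in the proof is the reliability amplification of Moore and Shannon [17].

**Lemma 13.** *Let $\mu_0$ be the distribution of $B$ independent uniformly random valid blocks of $\Gamma_h$. Obtain $\mu_1$ from $\mu_0$ by replacing one uniformly chosen block by $0^N$. Then*
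$$\operatorname{TV}\big(\mathcal E_\eta(\mu_0),\mathcal E_\eta(\mu_1)\big)\le(4e^{-\eta D})^{2^h}+\sqrt{\Lambda/B}.$$

*Proof.* Let $p_h$ be the probability that the erased arcs of $\Gamma_h$ contain no directed $s$–$t$ path. Then $p_0\le e^{-\eta D}$ and
$$p_h=\big(1-(1-p_{h-1})^2\big)^2\le4p_{h-1}^2.$$
Hence $4p_h\le(4e^{-\eta D})^{2^h}$. We may assume $p_h\le1/2$, since otherwise the claim is trivial.

Let $P$ be the law of a random valid block after erasures. Let $P'$ be the law of $0^N$ after erasures, conditioned on the erased arcs containing a path. Given such an erased set, a random valid block produces the same string whenever its path lies inside the set. This has probability at least $2/\Lambda$. The likelihood ratio $\ell=P'/P$ therefore satisfies $\ell\le\Lambda$ and $\mathbb E_P\ell=1$, so $\operatorname{Var}_P\ell\le\Lambda$.

The conditioning changes $\mathcal E_\eta(\mu_1)$ by at most $p_h$ in total variation. After it, the distance to $P^{\otimes B}$ is
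$$\frac12\,\mathbb E_{w\sim P^{\otimes B}}\Big|\frac1B\sum_{j=1}^B\ell(w_j)-1\Big|\le\frac12\sqrt{\Lambda/B}.\qquad\square$$

*Proof of Theorem 5(b).* Let $\mu_j$ have a uniformly random set of $j$ zero blocks, with independent uniformly random valid blocks elsewhere. To compare $\mu_j$ and $\mu_{j+1}$ for $j<u$, fix $j$ common zero blocks. At least $B/2$ blocks remain, and we apply Lemma 13 to them with $h=0$. Since $g=1$ on $\mu_0$ and $g=-1$ on $\mu_u$,
$$\beta_\eta(g)\le\operatorname{TV}\big(\mathcal E_\eta(\mu_0),\mathcal E_\eta(\mu_u)\big)\le u\big(4e^{-\eta D}+\sqrt{4D/B}\big)=O_\eta(1/\log k).$$
Theorem 12 completes the proof. $\square$

For the total function we adapt Beigel's doubling argument for ODD-MAX-BIT [5].

**Lemma 14.** *If the distance in Lemma 13 is at most $\theta=1/(100d)$, then $\beta_\eta(f_{D,h,B,d})\le2^{-d}$.*

*Proof.* Suppose that $G$ achieves erasure bias $\beta>2^{-d}$, and put $W=9d^2$. For $b\in\{0,1\}^{d\times W}$, draw cell $j$ of group $a$ from $\mu_{b_{a,j}}$, independently for all $a$ and $j$. Let $P(b)$ be the expectation of $G$ after erasures. Then $\beta\le|P(b)|\le1$. The sign of $P(b)$ is $(-1)^a$, where $a$ is the last nonzero row of $b$, and $a=0$ for $b=0$.

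By hypothesis there are distributions $Q_*,Q_0,Q_1$ with $\mathcal E_\eta(\mu_i)=(1-\theta)Q_*+\theta Q_i$ for $i=0,1$. Fix all rows of $b$ except one. As a function of that row,
$$P=\sum_{I\subseteq[W]}\theta^{|I|}(1-\theta)^{W-|I|}P_I,$$
where $|P_I|\le1$ and $P_I$ depends only on the bits in $I$. Dropping the terms with $|I|>d$ leaves a polynomial of degree at most $d$. The error is at most
$$\binom W{d+1}\theta^{d+1}\le\Big(\frac{9e}{100}\Big)^{d+1}\le4^{-d-1}\le\frac\beta4.$$

Suppose that $b$ vanishes from row $a$ onwards, and that $P(b)=(-1)^{a-1}v$ with $v\ge\beta$. Every nonzero choice of row $a$ gives $P$ the sign $(-1)^a$. We claim that some such choice also gives $|P|\ge2v$.

Assume not. Multiply the approximating polynomial by $(-1)^{a-1}$ and average it over the rows of each Hamming weight. This gives a univariate polynomial $p$ of degree at most $d$ with
$$p(0)\in[3v/4,\,5v/4],\qquad p(1),\dots,p(W)\in[-9v/4,\,v/4].$$
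Fact 7, with $c=v/2$ and $\ell=7v/2$, gives $d\ge\sqrt{W/8}>d$. This contradiction proves the claim.

Starting from $b=0$ and applying the claim for $a=1,\dots,d$, we reach $|P|\ge2^d\beta>1$, which is impossible. $\square$

*Proof of Theorem 4.* Take $\eta$ from Theorem 12, and let $D$ be the least positive integer with $4e^{-\eta D}\le(2D)^{-4}$. The first term in Lemma 13 is then at most $\Lambda^{-4}$.

For each large $d$, let $h$ be least such that $\Lambda^4\ge200d$. Increasing $h$ by one squares $\Lambda$, so minimality gives $\Lambda^2<200d$ and $2^h=O(\log d)$. Put $B=\lceil(200d)^{5/2}\rceil$ and $f=f_{D,h,B,d}$.

Both terms in Lemma 13 are at most $1/(200d)$, so $\beta_\eta(f)\le2^{-d}$ by Lemma 14. Moreover,
$$k=9d^3BD4^h=O_\gamma(d^{11/2}\log^2d),$$
and hence $k^{1/6}=o(d)$. For large $d$ and $n\ge k^4\log k$, Theorem 12 gives
$$\varepsilon\le\max\{12\cdot2^{-d},\,2^{-n/C}\}\le2^{-k^{1/6}}.$$
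This proves (b).

For (a), choose $\delta\le1/4$ with $H(2\delta)=R/2$. For large $n$, Theorem 11 gives length at most $Rn$ and bias at least $\varepsilon_0=e^{-8J}/(8J)$. Here $J=\lceil3D/\delta\rceil=\widetilde O(1/(R\gamma))$ depends only on $R$ and $\gamma$. $\square$

*Remark.* With the same parameters, consider the total function that reads one cell and equals $1$ exactly when all $B$ blocks are valid. It has $k=O_\gamma(d^{5/2}\log^2d)$ inputs and erasure bias at most $1/(100d)$. By Theorem 12, its classical bias at rate $1-\gamma$ is at most $k^{-1/3}$ for large $k$ and $n\ge k^4\log k$.

In the quantum code, put $p=1-e^{-2\delta/D}$. Bob outputs $-1$ if he sees a photon, and otherwise a random sign with mean $p/(2-p)$. His bias is at least $p/(2-p)-o(1)=\widetilde\Omega(R\gamma)$.

## 5 Conclusions

The agreement between classical and quantum random access codes at constant rate does not extend to functions of many bits. For worst-case inputs, a total function can keep a constant quantum bias at any fixed positive rate, while its classical bias is exponentially small at a prescribed rate close to $1$. With a promise, the quantum bias can approach $1$ at rate $\widetilde O(1/\sqrt k)$, and Theorem 6 shows that this rate is optimal up to logarithmic factors.

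Our total functions depend on $\gamma$. We do not know whether one sequence of total functions can have constant quantum bias at every positive rate and vanishing classical bias at every rate below $1$. We have also not tried to optimize the exponent $1/6$ or the condition $n\ge k^4\log k$. Extending Theorem 5 to $k=\Theta(n)$ would separate $\widetilde O(\sqrt n)$ qubits from $\Omega(n)$ bits.
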